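# Reversing Latent Capability Hierarchies via Hidden Base Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Component Analysis (HCA) recovers a causal ordering of $d$ latent capabilities from benchmark scores grouped by base model. We study how far its guarantee extends when each group is an unrecognized mixture of $r$ base models.

We first construct an exact Simpson's paradox with $r=2^{d-1}$, which is four base models for three capabilities. All assumptions of the identifiability theorem hold both before and after pooling, and the two recovered orders are opposite.

Our main result is that, for almost every choice of observed causal weights, the fewest hidden base models that can reverse the order, over all choices of sources, is $2^{\Theta(d)}$. The lower bound holds for all non-Gaussian observed sources of finite variance, and for arbitrary weights and sources in the hidden models. For sub-Gaussian observed sources and two domains with generic weights, the true and recovered hierarchies agree at every level up to $O(\sqrt{d\log r})$ dimensions. Some condition on the weights is necessary: for odd $d$, special weights can be reversed by $O(d^7)$ base models. All results concern exact population laws.

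## 1 Introduction

Jin, Syrgkanis, Kakade and Zhang [JSKZ25] model the benchmark scores of language models as a linear image of a few causally ordered capabilities. They treat the base model as a common confounder and control for it by forming one domain per base model. Their algorithm, HCA, searches for the hierarchy with the smallest maximum inexactness coefficient (MIC), and it identifies the true hierarchy when the model is exact. On four base models it finds the order *general capability → instruction following → mathematical reasoning*, with MIC $0.04$.

The control for the base model may be incomplete, for two reasons noted in that paper. (i) **Labels are inferred** from model names, architectures and parameter counts. (ii) **Labels are coarse:** the immediate parent of a leaderboard model is usually a fine-tuned checkpoint, which may confound its own descendants.

One might hope that the guarantee survives. Pooling usually makes the sources dependent, so a perfect fit looks like evidence that no confounder remains. We establish two facts about this hope.

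1. **Pooling can reverse the whole hierarchy and leave a perfect fit.** No test applied to the pooled scores can exclude this.
2. **For generic weights, a reversal takes exponentially many hidden base models.** This holds even if every hidden base model has its own weights and source distributions, and however weak the non-Gaussianity is.

Multi-domain identifiability theorems for this model [JS24, JSKZ25, CLW25] assume a single causal model in each domain. The closest result on hidden classes [MGRS26] concerns sparse graphs on observed categorical variables with generic parameters. Here the variables are latent, the graph is complete, and the hidden classes are chosen adversarially.

Section 2 sets up the model. Section 3 gives the constructions, and Section 4 gives the lower bounds and their main ideas. Section 5 discusses consequences and limitations. Related work and all proofs are in the appendices.

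### 1.1 Notation

There are $d\ge2$ capabilities. The mixing matrix of [JSKZ25] is injective, so we restrict to its column space and take the score vector $x$ in $\mathbb R^d$.

A *hierarchy* is an invertible matrix $H$, with capabilities $z=Hx$ listed from the root. Its $j$-th *level* $\mathcal F_j(H)$ is the span of its first $j$ rows. We identify hierarchies with the same levels, which is the lower-triangular ambiguity of [JSKZ25]. The *reverse* of $H$ lists its rows in the opposite order.

We write $e_i$ for the standard basis vectors, $\mathbb R^N=\operatorname{span}\{e_i:i\in N\}$, and $\mathrm i=\sqrt{-1}$. Logarithms are natural. A variable $X$ is *sub-Gaussian* if $\mathbb Ee^{cX^2}<\infty$ for some $c>0$.

## 2 The Hidden Base Model Hypothesis

**Definition 1.** A law on $\mathbb R^d$ *follows* $H$ if $BHx$ has independent coordinates for some invertible lower-triangular *weight matrix* $B$. These coordinates are its *sources*, and they may have nonzero means. A law is an *ICA law with unmixing matrix $M$* if $M$ is invertible and $\epsilon=Mx$ has independent, non-Gaussian coordinates of unit variance.

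Following $H$ means that $z=Hx$ obeys an exact linear structural causal model (SCM) in the listed order. The unmixing matrix of an ICA law is unique up to the order and signs of its rows [EK04].

**Hypothesis 1** [JSKZ25]. Each domain $k\in[K]$ has an ICA law $P_k$ with unmixing matrix $M_k=B_kH$, where $B_k$ is lower triangular.

Theorem 1 of [JSKZ25] states that HCA, with an exact ICA step, recovers $H$ if the graph is complete, $K\ge d$, and:

- **(A1)** For each $i$, the $i$-th rows of $B_1,\dots,B_K$ span a space of dimension $i$.
- **(A2)** In each domain, the sources are non-Gaussian and have pairwise different laws.

### 2.1 Allowing for Coarse Labels

**Definition 2.** A law $P$ *hides* a hierarchy $H'$ *with $r$ base models* if it is a mixture of at most $r$ laws that each follow $H'$.

The components may have different weight matrices and different sources, and their sources may be Gaussian.

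**Hypothesis 2.** The true hierarchy is $H'$, and each domain law $P_k$ hides $H'$ with $r$ base models.

Suppose both hypotheses hold. The analyst then fits $H$ with MIC zero, while the truth is $H'$. We ask how far apart they can be.

Fix an ICA law $P$ with unmixing matrix $M$. Let $A_j\in\mathbb R^{j\times d}$ consist of the first $j$ rows of $H'M^{-1}$, and let $V_j$ be its row space. The first $j$ true capabilities are then $A_j\epsilon$. Define

$$\alpha(H';P)=\frac1d\min_{\pi}\sum_{j=1}^d\operatorname{dist}^2(e_{\pi(j)},V_j),$$

where $\pi$ ranges over permutations of $[d]$.

This is the infimum of the inexactness coefficient of [JSKZ25, Definition 2] over all weights compatible with $H'$ and all orderings of the sources. Indeed, the $j$-th fitted source is $u^\top\epsilon$ for a unit vector $u\in V_j\setminus V_{j-1}$, and it contributes $1-u_{\pi(j)}^2$.

## 3 Reversing a Hierarchy by Pooling

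**Theorem 1.** For all $K\ge d\ge2$ there are $K$ domains, each a mixture of $2^{d-1}$ laws with smooth positive densities and sub-Gaussian sources, such that:

1. The $K$ pooled laws satisfy Hypothesis 1, (A1) and (A2) for the complete graph ordered $z_1\to\cdots\to z_d$.
2. The $K2^{d-1}$ components, taken as separate domains, satisfy Hypothesis 1, (A1) and (A2) for the complete graph ordered $z_d\to\cdots\to z_1$.

In each case, the stated hierarchy is the only one that all the domains follow.

HCA therefore returns opposite orders, both with MIC zero, depending on whether it sees the fine labels. For $d=3$, the pooled sources $\xi$ and hidden sources $\eta$ are, up to scale,

$$\begin{aligned}\xi_1&=z_1,&\eta_1&=z_1+z_2+z_3,\\ \xi_2&=z_1+z_2,&\eta_2&=z_2+2z_3,\\ \xi_3&=z_1+2z_2+4z_3,\qquad&\eta_3&=z_3.\end{aligned}$$

They satisfy $\xi_1^2+2\xi_2^2+\xi_3^2=4\eta_1^2+2\eta_2^2+4\eta_3^2$. We place Gaussian bumps on a lattice so that the density factorizes in $\xi$. The lattice splits into four cosets, and the density of each coset factorizes in $\eta$.

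**Remark 1.** In this example the true hierarchy can be made to have inexactness above $0.2$ in every pooled domain. The analyst would firmly reject it.

With slightly more base models, the observed weights and the true hierarchy can both be arbitrary.

**Theorem 2.** For every invertible $M$ there is an ICA law with unmixing matrix $M$, satisfying (A2), that hides every hierarchy with $(d+1)2^d$ base models. All pooled and hidden sources are non-Gaussian and sub-Gaussian.

## 4 Lower Bounds on the Number of Hidden Base Models

We say that $H'$ is *in general position* for $M$ if, for each $j$, all $j\times j$ minors of $A_j$ are nonzero.

**Theorem 3.** Let $P$ be an ICA law with unmixing matrix $M$, and let $H'$ be in general position for $M$. If $P$ hides $H'$ with $r$ base models, then

$$r\ \ge\ \frac{(31/27)^d}{d+1}.$$

If the sources of $P$ are sub-Gaussian, the base $31/27$ improves to $5/4$.

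For a weight matrix $B$, let $r^*(B)$ be the least $r$ such that some ICA law with unmixing matrix $BH$ hides the reverse of $H$ with $r$ base models. This number does not depend on $H$.

**Corollary 1.** For Lebesgue-almost every lower-triangular $B$,

$$\frac{(31/27)^d}{d+1}\ \le\ r^*(B)\ \le\ (d+1)2^d.$$

The next result places no condition on $H'$. It describes what remains of identifiability when the labels are coarse.

**Theorem 4.** Assume Hypotheses 1 and 2, with sub-Gaussian pooled sources.

**(a)** In every domain, $\alpha(H';P_k)\le6\,(\log r/d)^{1/4}$.

**(b)** Suppose $K\ge2$ and every square submatrix of $B_2B_1^{-1}$ lying entirely below the diagonal is nonsingular. This holds for almost all $(B_1,B_2)$. Then for every $j$,

$$\dim\big(\mathcal F_j(H)\cap\mathcal F_j(H')\big)\ \ge\ j-24\sqrt{d\log r}.$$

The constants do not depend on the sources, the edge strengths or the mixing proportions.

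**Remark 2.** The worst-case loss of dimension in (b) is $o(d)$ exactly when $\log r=o(d)$. For the converse direction, take any weights, apply Theorem 2 to the first $m$ capabilities, and leave the other structural equations unchanged. Then $(m+1)2^m$ base models reverse those $m$ capabilities, and the two levels at $j=\lfloor m/2\rfloor$ meet only in zero.

The conditions on the weights in Corollary 1 and Theorem 4(b) cannot be replaced by (A1).

**Theorem 5.** For odd $d\ge3$, Theorem 1 holds with $O(d^7)$ components in place of $2^{d-1}$, provided (A2) is weakened to require only non-Gaussian sources.

### 4.1 Main Ideas

**1. One base model has few conditional moments.** In a linear SCM, condition on the first $j$ capabilities. The conditional mean of a polynomial of degree $t$ in the scores is then a polynomial of degree at most $t$ in those $j$ variables. Such polynomials form a space of dimension $\binom{j+t}{t}$, whatever the weights are. After a Fourier transform, a mixture of $r$ models gives at most $r$ times this dimension.

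**2. A misaligned ICA law has many.** The $\binom dt$ products of $t$ distinct pooled sources give linearly independent transforms when $j=2t$ and $H'$ is in general position. Taking $t$ to be a small multiple of $d$ forces $r$ to be exponential.

**3. A small count forces alignment.** For sub-Gaussian sources, every linearly independent set of columns of $A_j$ gives its own dimension. If there are few such sets, most of $V_j$ lies in a coordinate subspace.

## 5 Discussions

**For model evaluators:** A zero MIC does not certify that the base model has been controlled for. At $d=3$, four unrecorded checkpoints per domain can reverse the conclusion. We do not claim that this happened on the Open LLM Leaderboard, since our sources are constructed. They also have unbounded support, although an affine rescaling puts all scores in $[0,1]$ with probability arbitrarily close to one.

**For method developers:** Under the conditions of Theorem 4, subexponentially many hidden base models can alter only $o(d)$ dimensions of each level. This protection is asymptotic and says nothing useful at $d=3$.

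**For theorists:** We have not determined the exponential growth rate of $r^*(B)$, nor whether four is minimal at $d=3$. The loss in Theorem 4(b) lies between the orders $\log r$ and $\sqrt{d\log r}$ when $\log r\le d$. Our lower bounds require exact equality of laws. An approximate version would need a quantitative non-Gaussianity assumption, because a Gaussian law follows every hierarchy.

# Appendices

## A Related Work

**Causal representation learning.** HCA builds on [JS24]. Later work weakens the noise assumptions [CLW25], reduces the number of interventional environments [LJA26], and treats latent confounding in linear models [XHM26]. Our confounder is a discrete label that may change every weight and every source law within a domain.

**Hidden classes.** Reversal under pooling goes back to Simpson [Sim51]. Asking how strong a confounder must be to explain a finding goes back to Cornfield et al. [CHH+59].

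The closest work is [MGRS26]. It shows that a graph of maximum degree $\Delta$ on observed categorical variables is generically identifiable, up to Markov equivalence, under $r$ hidden classes once there are on the order of $\Delta^3\log r$ variables. This condition excludes complete graphs. That paper also observes that $2^d$ classes can mimic any law on $d$ binary variables, and the first step of our Theorem 2 is a continuous analogue.

Zhu and Hunter [ZH15] raise the question of identifiability for nonparametric ICA mixtures. In our examples a single ICA law equals a finite mixture of ICA laws with different unmixing directions.

**Techniques.** Splitting a Gaussian lattice sum into cosets is the classical source of theta identities [Mum83]. Our dimension count adapts the partial derivative method [NW96], in the projected form of [GKS20], to characteristic functions. Lemma 3 extends the finite-difference proof of the Darmois–Skitovich theorem [KLR73] from sums of ridge functions to sums of their products. The idea of matching all but the top multilinear moment with quadratically many points, used in Lemma 1, is due to Chen and Moitra [CM19].

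## B Details of the Constructions

### B.1 Proof of Theorem 1

**The matrices.** Take $x=z$. Define $\xi=Bz$ and $\eta=Cz$ by

$$\xi_i=\sum_{j\le i}z_j\ \ (i<d),\qquad \xi_d=\sum_{j=1}^d2^{j-1}z_j,$$

$$\eta_1=\sum_{j=1}^dz_j,\qquad \eta_l=\sum_{j\ge l}2^{j-l}z_j\ \ (l\ge2).$$

Then $B$ is lower triangular and $C$ is upper triangular, and neither has a zero in its triangle. Comparing coefficients gives $\xi=T\eta$, where

$$\xi_i=\eta_1-\eta_{i+1}+\sum_{l\ge i+2}\eta_l\ \ (i<d),\qquad \xi_d=\sum_{l=1}^d\eta_l.$$

So $T$ is an integer matrix with $\det T=\det B/\det C=2^{d-1}$.

Fix $\lambda>0$. Put $m_i=\lambda2^{i-1}$ for $i<d$ and $m_d=\lambda$, and let $q(\xi)=\sum_im_i\xi_i^2$.

For $l\ge2$, column $l$ of $T$ equals $1$ on $\{d,1,\dots,l-2\}$, equals $-1$ at $l-1$, and vanishes elsewhere. Its $m$-weighted sum is zero. The first column and all columns after the $l$-th are constant on its support. Hence the columns of $T$ are orthogonal for $q$, and

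$$q(T\eta)=\sum_l\mu_l\eta_l^2\qquad\text{with all }\mu_l>0.\tag{1}$$

**The mixture.** Let

$$\rho_{m,\theta}(t)=e^{-mt^2}\sum_{n\in\mathbb Z}e^{-m(t-\theta-n)^2}.$$

Choose $\theta\in\mathbb R^d$ with $1,\theta_1,\dots,\theta_d$ linearly independent over $\mathbb Q$. Give $\xi$ the density proportional to

$$\sum_{u\in\mathbb Z^d}e^{-q(\xi)-q(\xi-\theta-u)}=\prod_i\rho_{m_i,\theta_i}(\xi_i).\tag{2}$$

Split the sum over the $2^{d-1}$ cosets $u_y+T\mathbb Z^d$, and put $\theta^y=T^{-1}(\theta+u_y)$. By (1), coset $y$ contributes

$$\sum_{n\in\mathbb Z^d}e^{-q(T\eta)-q(T(\eta-\theta^y-n))}=\prod_l\rho_{\mu_l,\theta^y_l}(\eta_l).$$

Thus $Bz$ has independent coordinates under the pooled law, and $Cz$ has independent coordinates under each normalized component. We rescale rows to give the sources unit variance.

**Condition (A2).** By Poisson summation, the periodic factor of $\rho_{m,\theta}$ has first Fourier coefficient $c_me^{-2\pi\mathrm i\theta}$ with $c_m>0$. Therefore $\log\rho_{m,\theta}$ is $-mt^2$ plus a bounded function of least period $1$. The corresponding law is sub-Gaussian and non-Gaussian.

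Suppose $\rho_{m,\vartheta}(t)$ is proportional to $\rho_{m',\vartheta'}(at+b)$. The unbounded parts of the logarithms give $b=0$, and the least periods give $|a|=1$. The Fourier coefficients then give $\vartheta'\equiv\pm\vartheta\pmod1$.

No two coordinates of $\theta$ are related in this way. The same holds for each $\theta^y$, because $T^{-1}$ is rational and invertible. So the sources have different laws, even after standardization.

**Condition (A1).** Let $D_k=I+e_ke_k^\top$ for $k\le d$, and $D_k=I$ for $k>d$. Domain $k$ is the law of $D_k^{-1}z$. Up to row scaling, its pooled weights are $BD_k$ and its hidden weights are $CD_k$.

The diagonals of $D_1,\dots,D_d$ span $\mathbb R^d$. So for any row vector $b$, the vectors $bD_k$ span $\mathbb R^{\operatorname{supp}b}$. This gives (A1) in both orders.

**Uniqueness.** Consider a hierarchy followed by all pooled domains. By uniqueness of ICA, each of its levels is spanned by rows of $BD_k$, for every $k$.

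Suppose level $j-1$ is $\mathbb R^{[j-1]}$. In domain $k$, level $j$ adds some row $i_k\ge j$, whose support modulo level $j-1$ is $\{j,\dots,i_k\}$. So all the $i_k$ equal one index $i$. Modulo level $j-1$ these rows span $i-j+1$ dimensions, which forces $i=j$. Induction gives the claim, and the argument for the components is symmetric. ∎

**Proof of Remark 1.** The normalized $\rho_{m,\theta}$ is a mixture of the laws $N((\theta+n)/2,\,1/(4m))$, with weights proportional to $e^{-m(\theta+n)^2/2}$. At $\theta=1/2$ its variance tends to $1/16$ as $m\to\infty$. Taking $\lambda$ large, and then all $\theta_i$ close to $1/2$, makes the three pooled variances arbitrarily close to $1/16$.

For equal variances, the reverse hierarchy has $V_1=\operatorname{span}(1,-2,1)$ and $V_2=(1,1,1)^\perp$ in every domain. Hence $\alpha=\frac13(\frac13+\frac13+0)=\frac29$. The claim follows by continuity. ∎

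### B.2 Proof of Theorem 2

Choose distinct $\mu_i\in(0,1)$. Let $\epsilon_i=\mu_i\sigma_i+\sqrt{1-\mu_i^2}\,g_i$, with independent uniform signs $\sigma_i$ and standard normals $g_i$. The fourth cumulants $-2\mu_i^4$ are nonzero and distinct, so $x=M^{-1}\epsilon$ has an ICA law satisfying (A2).

Given the signs, $x$ is a nondegenerate Gaussian. For any $H'$, Cholesky factorization gives a lower-triangular $B'$ such that $\eta=B'H'(x-\mathbb E[x\mid\sigma])$ is conditionally standard normal. It remains to split the standard normal law into $d+1$ products of non-Gaussian laws.

Let $p(t)=\prod_{y=0}^d(t-y)$, and let $c_1,\dots,c_d$ be the roots of $p'$. They are real, distinct and not roots of $p$, and

$$\sum_{y=0}^d\frac1{c_l-y}=\frac{p'(c_l)}{p(c_l)}=0.$$

For nonempty $S\subseteq[d]$, partial fractions express $\prod_{l\in S}(c_l-y)^{-1}$ as a linear combination of the $(c_l-y)^{-1}$, with coefficients independent of $y$. Its sum over $y$ is therefore zero. Expanding the product gives

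$$\frac1{d+1}\sum_{y=0}^d\ \prod_{l=1}^d\Big(1+\frac{\delta\sin\eta_l}{c_l-y}\Big)=1.$$

Choose $\delta>0$ so that all factors lie in $[1/2,3/2]$, and multiply by the standard normal density. Each summand becomes a product density.

A Gaussian density times a nonconstant continuous function with values in $[1/2,3/2]$ defines a sub-Gaussian, non-Gaussian law. This is because a ratio of Gaussian densities that is bounded above and away from zero must be constant. ∎

### B.3 Proof of Theorem 5

A *trigonometric polynomial* is a finite linear combination of functions $e^{\mathrm i\omega t}$ with $\omega\in\mathbb R$.

**Lemma 1.** Fix trigonometric polynomials $g_{s,l}$ for $s\in[R]$ and $l\in[d]$. For all sufficiently small $c_1,\dots,c_R\in\mathbb C$, the function

$$1+\operatorname{Re}\sum_{s=1}^Rc_s\prod_{l=1}^dg_{s,l}(\eta_l),$$

if it is not identically $1$, is a convex combination of at most $R(2d+1)d^2$ products $\prod_lh_l(\eta_l)$. Each $h_l$ is a nonconstant trigonometric polynomial with values in $[1/2,3/2]$.

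*Proof.* **Step 1: real, nonconstant factors.** Let $\Omega$ exceed the absolute value of every frequency that occurs, and put

$$g_{s,l}(t;u)=\operatorname{Re}g_{s,l}(t)+u\operatorname{Im}g_{s,l}(t)+(1+u^2)\cos\Omega t.$$

The product over $l$ has degree at most $2d$ in $u$, and at $u=\mathrm i$ it equals the original product. For real $u$, every factor is real and nonconstant.

Interpolating from $u=0,\dots,2d$ writes the function as an average of at most $R(2d+1)$ terms $1+\kappa\prod_lb_l(\eta_l)$. After discarding zero coefficients and absorbing signs, each $\kappa$ is positive and small. The $b_l$ are real, nonconstant, and drawn from a fixed finite list.

**Step 2: matching moments.** For real $t,u\ne0$, consider the uniform law on the $d$ points $t(\mathbf 1+(u-1)e_l)$, $l\in[d]$. The mean of a product of $m$ distinct coordinates is

$$w_m(t,u)=t^m\big(1+(u-1)m/d\big).$$

Suppose $\sum_{m=1}^d\gamma_mw_m(t,u)\ge0$ for all such $t,u$. With $p(t)=\sum_m\gamma_mt^m$, this reads $p(t)+(u-1)tp'(t)/d\ge0$. Letting $u\to\pm\infty$ gives $p'=0$, so $\gamma=0$.

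The vectors $w(t,u)$ thus lie in no closed half-space through the origin, so they generate $\mathbb R^d$ as a convex cone. By Carathéodory's theorem, $e_d$ is a positive combination of at most $d$ of them.

After normalizing, we obtain a random vector $f$ with at most $d^2$ values and no zero coordinates. It satisfies $\mathbb E\prod_{l\in S}f_l=0$ for $0<|S|<d$, and $\beta:=\mathbb E\prod_{l=1}^df_l>0$.

**Step 3: positivity.** Expanding the product gives

$$1+\kappa\prod_lb_l(\eta_l)=\mathbb E\prod_l\big(1+(\kappa/\beta)^{1/d}f_l\,b_l(\eta_l)\big).$$

For small $\kappa$, the factors have the required properties. ∎

Now let $d$ be odd, let $J$ be the all-ones matrix, and let $T=I-\frac2dJ$, which is orthogonal. Let $C$ be upper triangular, with ones above the diagonal and $C_{jj}=d/2-j+1$.

The columns of $C$ sum to $d/2$, so $B:=TC=C-J$. This matrix is lower triangular, with $-1$ below the diagonal and $B_{jj}=d/2-j$. Since $d$ is odd, neither $B$ nor $C$ has a zero in its triangle.

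Put $\xi=Bz$ and $\eta=Cz$. Then $\|\xi\|=\|\eta\|$ and $\xi_l=\eta_l-\tau$, where $\tau=\frac2d\sum_l\eta_l$. Give $\xi$ the product density proportional to

$$e^{-\|\xi\|^2/2}\prod_l(1+2\delta\cos\xi_l)=e^{-\|\eta\|^2/2}\sum_{a,b=0}^d\delta^{a+b}e^{-\mathrm i(a-b)\tau}G_{ab}(\eta).$$

Here $G_{ab}$ is the coefficient of $X^aY^b$ in $\prod_l(1+Xe^{\mathrm i\eta_l}+Ye^{-\mathrm i\eta_l})$.

Interpolation in $(X,Y)$ writes each $G_{ab}$ as a linear combination of $(d+1)^2$ products of univariate trigonometric polynomials. The factor $e^{-\mathrm i(a-b)\tau}$ is also such a product. The term $a=b=0$ equals $1$, and all other coefficients tend to zero with $\delta$.

For small $\delta>0$, Lemma 1 applies with $R\le(d+1)^4$. It gives $O(d^7)$ components, in each of which $\eta$ has independent, non-Gaussian, sub-Gaussian coordinates. The $K$ domains, condition (A1) and uniqueness are obtained as in Appendix B.1. ∎

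## C Details of the Lower Bounds

### C.1 Counting Conditional Moments

Let $P$ be an ICA law with sources $\epsilon$ that hides $H'$ with $r$ base models. Fix $j$, let $a_1,\dots,a_d\in\mathbb R^j$ be the columns of $A_j$, and put $Z=A_j\epsilon$.

Fix a shift $s\in\mathbb R^d$. For $S\subseteq[d]$, write $\epsilon_S=\prod_{i\in S}\epsilon_i$ and define

$$f_S(v)=\mathbb E_P\big[\epsilon_S\,e^{\mathrm is^\top\epsilon+\mathrm iv^\top Z}\big],\qquad v\in\mathbb R^j.$$

The expectation exists because $\mathbb E_P|\epsilon_S|=\prod_{i\in S}\mathbb E_P|\epsilon_i|<\infty$.

**Lemma 2.** For every $s$ and $t$, the functions $f_S$ with $|S|\le t$ span a complex vector space of dimension at most $r\binom{j+t}t$.

*Proof.* Let $Q$ be a component of positive weight. It is bounded by a multiple of $P$, so each $\epsilon_S$ is $Q$-integrable.

Under $Q$, the vector $Z$ is an invertible linear function of the first $j$ sources of $Q$. Hence $\epsilon=RZ+W$, where $R$ is a fixed matrix and $W$ is a linear function of the remaining sources. In particular, $W$ is independent of $Z$.

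Let $\mathbf m(z)$ list the $\binom{j+t}t$ monomials of degree at most $t$ in $z\in\mathbb R^j$. For $|S|\le t$ we can write

$$e^{\mathrm is^\top W}\prod_{i\in S}(Rz+W)_i=c_S(W)^\top\mathbf m(z).$$

The vectors $b$ for which $c_S(W)^\top b$ is integrable form a linear subspace. By Fubini's theorem, it contains $\mathbf m(Z)$ almost surely. Extend the linear functional $b\mapsto\mathbb E_Q[c_S(W)^\top b]$ from this subspace to a functional $b\mapsto\bar c_S^\top b$ on the whole space. Then

$$\mathbb E_Q\big[\epsilon_S\,e^{\mathrm is^\top\epsilon+\mathrm iv^\top Z}\big]=\mathbb E_Q\big[\bar c_S^\top\mathbf m(Z)\,e^{\mathrm is^\top RZ+\mathrm iv^\top Z}\big].$$

The polynomial $\bar c_S^\top\mathbf m(Z)$ is $Q$-integrable. The right side is its image under a linear map that does not depend on $S$, defined on the $Q$-integrable polynomials of degree at most $t$. These functions of $v$ therefore span at most $\binom{j+t}t$ dimensions. Summing over the components proves the lemma. ∎

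Let $\varphi_i$ be the characteristic function of $\epsilon_i$ under $P$, and let $\psi_i=-\mathrm i\varphi_i'/\varphi_i$. By independence, wherever $f_\emptyset(v)\ne0$,

$$\frac{f_S(v)}{f_\emptyset(v)}=\psi_S(v):=\prod_{i\in S}\psi_i(s_i+a_i^\top v).\tag{3}$$

**Lemma 3.** Let $s=0$ and $2\le2t\le j$. If every $2t$ columns of $A_j$ are linearly independent, then the functions $f_S$ with $|S|=t$ are linearly independent.

*Proof.* Otherwise (3) gives a relation $\sum_{S'}c_{S'}\psi_{S'}=0$ near $v=0$, with $c_S\ne0$ for some $S$.

For each $S'\ne S$, choose $i(S')\in S\setminus S'$. Since $|S\cup S'|\le2t$, there is $u_{S'}\in\mathbb R^j$ with $a_{i(S')}^\top u_{S'}=1$ and $a_l^\top u_{S'}=0$ for every other $l\in S\cup S'$.

Take small real numbers $(h_i)_{i\in S}$. The finite difference in direction $h_{i(S')}u_{S'}$ annihilates $\psi_{S'}$. On $\psi_S$ it acts only on the factor indexed by $i(S')$. These operators commute, and applying all of them gives

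$$\prod_{i\in S}\big(\Delta_{h_i}^{n_i}\psi_i\big)(a_i^\top v)=0.$$

Here $n_i$ counts the sets $S'$ with $i(S')=i$, and $\Delta_h\psi(x)=\psi(x+h)-\psi(x)$.

The pairs $(a_i^\top v,h_i)$, $i\in S$, can be varied independently near zero. So for some $i$, we have $\Delta_h^{n_i}\psi_i(x)=0$ for all small $x$ and $h$. A continuous function with this property is a polynomial near zero, as one sees by mollifying and letting $h\to0$.

Thus $\varphi_i$ is the exponential of a polynomial near zero. Marcinkiewicz's theorem [KLR73, Chapter 1] states that such a characteristic function belongs to a Gaussian law or a point mass. Both are excluded by Definition 1. ∎

Call $S$ *independent* if the columns $(a_i)_{i\in S}$ are linearly independent.

**Lemma 4.** If the sources of $P$ are sub-Gaussian, there is a shift $s$ for which the functions $f_S$, over all independent sets $S$, are linearly independent.

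*Proof.* Each $\varphi_i$ is entire of order at most two. If it had no zero, Hadamard's factorization theorem would make it the exponential of a quadratic, and $\epsilon_i$ would be Gaussian. So its zero set $\mathcal Z_i\subset\mathbb C$ is nonempty and countable. The function $\psi_i$ has a simple pole at each zero. Fix $\zeta_i\in\mathcal Z_i$.

For each minimal dependent set $D$, fix a nonzero real relation $\sum_{i\in D}\gamma_ia_i=0$. Choose $s\in\mathbb R^d$ such that, for every $D$,

$$\sum_{i\in D}\gamma_is_i\notin\Big\{\sum_{i\in D}\gamma_i\zeta_i':\zeta_i'\in\mathcal Z_i\Big\}.$$

This excludes only countably many hyperplanes. For every $v\in\mathbb C^j$, the set $\{i:s_i+a_i^\top v\in\mathcal Z_i\}$ is then independent.

Given an independent $S$, consider the nonempty affine space

$$\{v\in\mathbb C^j:s_i+a_i^\top v=\zeta_i\text{ for all }i\in S\}.$$

Let $l\notin S$. If $a_l$ lies in the span of $(a_i)_{i\in S}$, then $\varphi_l(s_l+a_l^\top v)$ has no zero on this space, by the choice of $s$. Otherwise its zeros there form countably many proper affine subspaces. So the space contains a point $v_S$ at which only the factors indexed by $S$ vanish.

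A linear relation among the $f_S$ extends to $\mathbb C^j$. By (3) it gives a meromorphic identity $\sum_{S'}c_{S'}\psi_{S'}=0$. Suppose it is nontrivial, and take an inclusion-maximal $S$ with $c_S\ne0$.

Multiply the identity by $\prod_{i\in S}(s_i+a_i^\top v-\zeta_i)$ and let $v\to v_S$. Every term with $S'\not\supseteq S$ tends to zero, while the term $S$ has a nonzero limit. This is a contradiction. ∎

### C.2 Proofs of Theorem 3 and Corollary 1

For $1\le t\le d/2$, Lemmas 2 and 3 with $j=2t$ give

$$r\ \ge\ \binom dt\Big/\binom{3t}t\ \ge\ \binom dt\Big(\frac4{27}\Big)^t.$$

The bound is trivial for $t=0$. The expressions on the right, for $t=0,\dots,d$, sum to $(31/27)^d$. The largest occurs at some $t\le d/2$, which proves the first claim.

For sub-Gaussian sources, Lemmas 2 and 4 with $j=t$ give $r\ge\binom dt/\binom{2t}t\ge\binom dt4^{-t}$ for every $t\le d$. These expressions sum to $(5/4)^d$, which proves Theorem 3.

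For the corollary, let $H'$ be the reverse of $H$ and let $M=BH$. Then $A_j$ consists of the last $j$ rows of $B^{-1}$, in reverse order.

Any columns $c_1<\dots<c_j$ satisfy $c_l\le d-j+l$. The corresponding minor therefore contains the monomial $\prod_l(B^{-1})_{d-j+l,\,c_l}$, so it is a nonzero polynomial in the lower-triangular entries of $B^{-1}$.

Inversion is a diffeomorphism of the invertible lower-triangular matrices. Hence general position holds for almost every $B$, and Theorems 2 and 3 give the two bounds. ∎

### C.3 Proof of Theorem 4

Put $E=8\sqrt{d\log r}$.

**Lemma 5.** If the sources of $P$ are sub-Gaussian, then for each $j$ there is $N\subseteq[d]$ with $|N|=j$ and $\dim(V_j\cap\mathbb R^N)\ge j-E$.

*Proof.* By Lemmas 2 and 4, at most $r\binom{j+t}t$ sets of size at most $t$ are independent.

If $r=1$, taking $t=1$ shows that $A_j$ has at most $j$ nonzero columns. Then $V_j$ is a coordinate subspace. If $\log r>d$, the claim is trivial.

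In the remaining case, put $b=\sqrt{d\log r}>1$ and $t=\lceil b\rceil\le2b$. We may assume $j>t$, since otherwise $j\le E$.

Among independent sets of size less than $t$, choose $S$ to minimize the size $n$ of

$$N_0=\{i:a_i\notin\operatorname{span}(a_l:l\in S)\}.$$

An ordered independent $t$-tuple can be built with at least $n$ choices at each step. Hence

$$n^t\le t!\,r\binom{j+t}t\le r(j+t)^t.$$

The vectors $v^\top A_j$, with $v$ orthogonal to $(a_l)_{l\in S}$, form a subspace of $V_j\cap\mathbb R^{N_0}$ of dimension $j-|S|>j-t$.

Add or delete indices to turn $N_0$ into a set $N$ of size $j$. Each deletion costs at most one dimension. Therefore

$$j-\dim(V_j\cap\mathbb R^N)\le t+\max(n-j,0)\le2t+(j+t)(r^{1/t}-1).$$

Since $\log r\le b\le t$, we have $r^{1/t}-1\le2\log r/t$. The last expression is thus at most $2t+2d\log r/t+2\log r\le8b$. ∎

**Part (a).** Fix a domain, and let $N_j$ be the set given by Lemma 5 at level $j$. Then

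$$\sum_{i\in N_j}\operatorname{dist}^2(e_i,V_j)\le\sum_{i\in N_j}\operatorname{dist}^2(e_i,V_j\cap\mathbb R^{N_j})=j-\dim(V_j\cap\mathbb R^{N_j})\le E.$$

Let $w=\lfloor\sqrt{dE}\rfloor$. If $w\ge d$, then $\alpha\le1\le2\sqrt{E/d}$.

Otherwise, assign sources to positions $j=w+1,\dots,d$ in increasing order. At position $j$ only $j-w-1$ sources have been used, so at least $w+1$ members of $N_j$ are free. One of them has squared distance at most $E/(w+1)$ from $V_j$, and we assign it.

Put the remaining $w$ sources in the first $w$ positions, at cost at most one each. This gives

$$d\alpha\le w+\frac{dE}{w+1}\le2\sqrt{dE}.$$

In both cases $\alpha\le2\sqrt{E/d}\le6(\log r/d)^{1/4}$.

**Part (b).** Fix $j$, and apply Lemma 5 in domains $k=1,2$ to obtain sets $N^{(k)}$ of size $j$. Let $X_k$ be the span of the rows of $M_k$ indexed by $N^{(k)}$. Then

$$\dim\big(X_k\cap\mathcal F_j(H')\big)\ge j-E,\qquad\text{and so}\qquad\dim(X_1\cap X_2)\ge j-2E.$$

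Write $\Lambda=M_2M_1^{-1}=B_2B_1^{-1}$. The submatrix of $\Lambda$ with rows $N^{(2)}$ and columns outside $N^{(1)}$ has rank $j-\dim(X_1\cap X_2)\le2E$.

It contains the submatrix with rows $N^{(2)}\setminus[j]$ and columns $[j]\setminus N^{(1)}$. That submatrix lies entirely below the diagonal, so it has full rank by assumption. Since $|[j]\setminus N^{(1)}|=|N^{(1)}\setminus[j]|$, we get

$$\min_{k=1,2}\big|N^{(k)}\setminus[j]\big|\le2E.$$

Take a minimizing $k$. The first $j$ rows of $M_k$ span $\mathcal F_j(H)$, so $X_k\cap\mathcal F_j(H)$ has codimension at most $2E$ in $X_k$. Also, $X_k\cap\mathcal F_j(H')$ has codimension at most $E$ in $X_k$. Intersecting these two subspaces gives

$$\dim\big(\mathcal F_j(H)\cap\mathcal F_j(H')\big)\ge j-3E=j-24\sqrt{d\log r}.$$

Finally, for fixed $B_1$, the map $B_2\mapsto\Lambda$ is a linear bijection of the lower-triangular matrices. The finitely many minors in the assumption are nonzero polynomials in $\Lambda$, so the assumption holds for almost all $(B_1,B_2)$. ∎
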